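# Fluctuations of multi-velocity auction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous auction of Carinci, Ferrari, Franceschini and Manelli, the lowest bids, of total mass $p$, win. Winners raise their bids and losers lower them, each at an individual velocity. We allow any velocity distribution with compact support in $(0,\infty)$, and sample the bidders independently or as a Poisson process. Assuming only that the initial bid distribution has a unique $p$-quantile, we prove that the fluctuations of the max-price and of the empirical measure converge in finite-dimensional distributions at all positive times. For almost every $p$ and almost every initial density, relative to a measure whose bids have an interval as support, the limit is Gaussian outside a countable set of times. We also settle the conjecture on colliding Chentsov fields: it holds when the max-price is never faster than the slowest velocity, and it fails in general. In an explicit two-velocity example with Poisson sampling, the max-price fluctuations are non-Gaussian exactly at the velocity ratio $3+2\sqrt2$, and above this ratio the conjectured covariance is wrong. We work on the whole line, which agrees with the original model until the max-price reaches the boundary.

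## 1 Introduction

A repeated auction with many participants can be viewed as a particle system in which the bids interact through the price. A hydrodynamic limit predicts the price in an infinite market. A fluctuation theorem describes the error of this prediction in a large finite market.

In the model of Pinasco, Saintier and Kind [13], a buyer accepts the cheapest fraction $p$ of the offers in each round. Winners then increase their bids by a small step and losers decrease theirs. Carinci, Ferrari, Franceschini and Manelli [4] introduced a continuous version, in which bids move ballistically until they meet the highest accepted bid $q_t$, the *max-price*. For a single velocity they found a closed equation for $q_t$ and derived Gaussian fluctuations from it by the delta method.

They also allowed each bidder her own velocity, and constructed the evolution of finitely many bids with two velocities. For this system they conjectured [4, Section 6.5.2] that the fluctuations of the distribution function of the bids are Gaussian, with the covariance of the initial Poisson noise carried along the deterministic flow.

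With several velocities the closed equation is lost. The max-price can outrun a slow bid, leave it behind and meet it again. That bid records the error in the price at the time of separation and returns it to the price later. The fluctuations therefore depend on the whole history of collisions, which may be tangential, simultaneous or infinite in number.

We prove a fluctuation theorem with no assumption on this history. The initial law is any probability on $[0,1]\times[\nu_-,\nu_+]$, with $0<\nu_-\le\nu_+<\infty$, whose bid marginal has a unique $p$-quantile. The max-price and the empirical measure, tested against $C^1$ functions, have limiting fluctuations at every positive time (Theorem 4.2). The limit is the transported initial noise plus a response of the market, which is a Lipschitz and positively homogeneous function of that noise. The response is given by a directional derivative of the deterministic evolution, and the main work is to show that this derivative always exists (Theorem 3.1). For almost every density and almost every $p$ it is linear outside a countable set of times, so that the limit is Gaussian (Theorem 4.4).

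The response can be nonlinear, and it can be seen away from the max-price. We compute it for uniform Poisson bids, with velocity $\nu$ below the initial max-price and velocity $1$ above it, until one of the two groups has entirely met the price (Theorem 5.2). At $\nu=3+2\sqrt2$ the fluctuation of the max-price has positive mean and is not Gaussian. For larger $\nu$ the conjectured covariance fails on an open region of space-time. On the other hand, the conjecture holds off the max-price whenever $|\dot q_t|\le\nu_-$ (Proposition 5.1).

Fluctuation theorems for mean-field systems, such as [1, 8], require smooth dependence on the measure. Closer to ours are the results of Ferrari and Fontes [7] and Seppäläinen [14], where fluctuations in the presence of shocks are functions of the initial noise. In [14] this function can be nonlinear. It comes from a Hopf–Lax formula, a tool we do not have here. A single bid is related to the Skorokhod reflection map, whose derivative was introduced by Mandelbaum and Massey [10]. Multidimensional versions [2, 9, 11] treat finitely many constraints, under conditions on the domain or the path. Our system has a continuum of constraints, and bids can cross them.

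Three further ideas have precedents. The weight $1/v$ and the associated gradient structure appear in the two-species aggregation model of [6]. Our comparison lemma is an instance of the link between order, conservation and $L^1$ contraction [5]. Estimate (14) is of the kind used to invert hysteresis operators [3].

Section 2 constructs the continuous model and controls the velocity of the max-price. Section 3 proves differentiability with respect to the initial measure. Section 4 treats random initial conditions, and Section 5 treats the Chentsov fields.

## 2 Continuous model

We first define the evolution for an arbitrary distribution of bids and velocities. We then show that the max-price keeps a reserve of winners and losers, and that its velocity can change only when energy is dissipated.

### 2.1 Evolution

A bidder is a point $z=(b,v)$ of $\mathcal Z=[0,1]\times[\nu_-,\nu_+]$. For a finite measure $\mu$ on $\mathcal Z$ write $\mu(f)=\int f\,d\mu$, $|\mu|=\mu(\mathcal Z)$ and $d\hat\mu=v^{-1}d\mu$. Let $\operatorname{Sgn}$ be the sign function, with $\operatorname{Sgn}(0)=[-1,1]$.

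A Lipschitz path $X_t=X_t(z)$ *follows* a continuous path $q$ if
$$\dot X_t\in v\operatorname{Sgn}(q_t-X_t)\quad\text{for a.e. }t.\tag{1}$$
We take $X_0=b$. Any bounded measurable initial position is also allowed, so the evolution can be restarted.

Solutions of (1) exist as limits of Euler polygons. If $X$ and $X'$ follow $q$ and $q'$ with the same $v$, then $\dot X\le\dot X'$ a.e. on $\{X-X'>q-q'\}$. Hence
$$|X_t-X'_t|\le\max\Big\{|X_s-X'_s|,\ \sup_{[s,t]}|q-q'|\Big\},\qquad s\le t.\tag{2}$$
In particular the solution is unique, and it is nondecreasing in its starting point.

The *winning rate* of a bidder is $\alpha_t=\frac12(1+\dot X_t/v)\in[0,1]$. We say that $(q,X)$ *solves the auction* with measure $\mu$ and demand $p\in(0,|\mu|)$ if $q$ is $\nu_+$-Lipschitz, all bids follow $q$, and
$$\mu(\alpha_t)=p\quad\text{for a.e. }t.\tag{3}$$
Define
$$C_t=\{z:X_t=q_t\},\quad w_t=p-\mu(X_t<q_t),\quad \ell_t=\mu(X_t\le q_t)-p,\quad\kappa_t=w_t\wedge\ell_t.\tag{4}$$
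The masses $w_t,\ell_t$ are nonnegative a.e. by (3), and upper semicontinuous. Thus $q_t$ is a $p$-quantile of $X_t$ at every time.

Call $t$ *regular* if $u_t=\dot q_t$ exists, (3) holds, and for $\mu$-a.e. $z$ relation (1) holds at $t$, with $\dot X_t=u_t$ when $z\in C_t$. Almost every time is regular. At such a time (3) gives
$$u_t=\frac{w_t-\ell_t}{\hat\mu(C_t)},\tag{5}$$
which is the harmonic mean rule of [4]. Consequently
$$2\kappa_t=\int_{C_t}(v-|u_t|)\,d\hat\mu=|\mu|-\hat\mu(|\dot X_t|).\tag{6}$$

Let $\mathcal E_t=\hat\mu(\dot X_t^2)$. Since $\frac d{dt}|q_t-X_t|=(\dot X_t/v)(u_t-\dot X_t)$ a.e., we have the energy identity
$$\int_s^t\mathcal E_r\,dr=\Phi_s-\Phi_t,\qquad\Phi_t=\mu(|X_t-q_t|)-(2p-|\mu|)q_t.\tag{7}$$

In [4] the max-price is stopped at $0$ and $1$, whereas here it moves on $\mathbb R$. Until it reaches the boundary, the evolution of [4, Section 6.3] satisfies (1) and (3). It therefore coincides with ours, by Theorem 2.2.

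**Lemma 2.1 (Comparison).** *Let $\rho$ be any finite measure on $\mathcal Z$.*

*(a) If $X,X'$ follow continuous paths $q,q'$, then for $s\le t$*
$$\hat\rho(|X_t-X_t'|)\le\hat\rho(|X_s-X'_s|)+2\int_s^t|\rho(\alpha_r)-\rho(\alpha'_r)|\,dr.\tag{8}$$

*(b) Let $x,x'$ be measurable functions and $q,q'$ numbers. If $\rho(x\le q)-\rho(x'<q')$ and $\rho(x'\le q')-\rho(x<q)$ are both at least $c$, then $c|q-q'|\le\rho(|x-x'|)$.*

*Proof.* (a) Put $D=(X-X')/v$, so that $\dot D=2(\alpha-\alpha')$. When $q_r\ge q'_r$ we have $\dot D\ge0$ on $\{D<0\}$. Hence $\frac d{dr}|D|\le\dot D$ a.e. at such times. When $q_r\le q'_r$ we similarly get $\frac d{dr}|D|\le-\dot D$. Integrate in $z$ and then in $r$.

(b) If $q<q'$, the set $\{x\le q,\ x'\ge q'\}$ has mass at least $c$. The other case is symmetric. ∎

**Theorem 2.2 (Existence and uniqueness).** *For every $\mu$ and $p\in(0,|\mu|)$ the auction has a solution. The bids are unique $\mu$-a.e., and $q_t$ is unique whenever $\kappa_t>0$. One may always take for $q_t$ the smallest $p$-quantile of $X_t$.*

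*Proof.* Run rounds of duration $\gamma$. In each round, bids below the smallest $p$-quantile move at speed $v$, those above it at speed $-v$, and those on it at speed $\sigma v$, with $\sigma\in[-1,1]$ chosen to satisfy (3). The quantile moves by at most $\nu_+\gamma$ per round. Along a subsequence it therefore converges locally uniformly to a $\nu_+$-Lipschitz path $q$.

Every limit point of a bid path follows $q$, so each bid path converges by (2). The identity $\hat\mu(X_t-X_0)=(2p-|\mu|)t$ passes to the limit and gives (3).

Uniqueness follows from Lemma 2.1. If $q_t$ exceeds the smallest quantile at a regular time, the bids up to that quantile have mass $p$ and all win, so the others all lose. Thus the smallest quantile, which is $\nu_+$-Lipschitz, also gives a solution. ∎

We make this choice of $q_t$ from now on.

### 2.2 Mass and velocity of the max-price

Our only hypothesis on the initial measure will be
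$$\text{the bid marginal of }\mu\text{ has a unique }p\text{-quantile.}\tag{Q}$$

For $\eta>0$ and $c\in\mathbb R$, the pair $(q_{\cdot+\eta}-c\eta,\ X_{\cdot+\eta}-c\eta)$ satisfies (1) and (3). By (8),
$$I_t^\eta(c)=\hat\mu\big(|(X_{t+\eta}-X_t)/\eta-c|\big)$$
is nonincreasing in $t$. Letting $\eta\to0$, we see that $I_t(c)=\hat\mu(|\dot X_t-c|)$ is nonincreasing along regular times.

**Proposition 2.3 (Reserve at the max-price).** *The function $\kappa$ is nondecreasing on $[0,\infty)$. Under (Q), $\kappa_t>0$ for all $t>0$.*

*Proof.* Fix $s$, and let $X'$ follow the constant price $q_s$, starting from $X_s$. As $r\downarrow s$ we have $\mu(\alpha'_r)\to p+(\ell_s-w_s)/2$. By (8),
$$\hat\mu(|X_{s+\eta}-X'_{s+\eta}|)\le\eta|w_s-\ell_s|+o(\eta).$$
The bids of $C_s$ do not move under $X'$, so $\hat\mu(|X'_{s+\eta}-X_s|)\le\eta(|\mu|-w_s-\ell_s)$. Hence $\limsup_{\eta\to0} I_s^\eta(0)\le|\mu|-2\kappa_s$. By (6), $\kappa_t\ge\kappa_s$ for regular $t>s$. Upper semicontinuity extends this to all $t>s$.

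Suppose that $\kappa_t=0$ for some $t>0$. By (6), $|\dot X|=v$ a.e. on $[0,t]$. Choose $\sigma(z)\in\operatorname{Sgn}(q_0-b)$ with $\mu(\sigma)=2p-|\mu|$. Then (7) reads
$$t\mu(v)=\mu\big(\sigma(X_t-b)\big)-\mu\big(|q_t-X_t|-\sigma(q_t-X_t)\big).$$
This forces $|\sigma|=1$, $X_t=b+\sigma vt$ and $\sigma(q_t-X_t)\ge0$ a.e. So mass $p$ starts at or below $q_t-\nu_-t$, and the rest starts at or above $q_t+\nu_-t$. This contradicts (Q). ∎

**Proposition 2.4 (Velocity of the max-price).** *The energy $\mathcal E$ is nonincreasing along regular times. If $s<t$ are regular and $\kappa_s>0$, then*
$$|u_t-u_s|^2\le C(\mathcal E_s-\mathcal E_t),\tag{9}$$
*where $C$ depends only on $\nu_\pm$ and on upper bounds for $|\mu|$ and $1/\kappa_s$. In particular, under (Q), $u$ has one-sided limits $u_{t\pm}$ along regular times at every $t>0$.*

*Proof.* The function $I_s-I_t$ is nonnegative and $2|\hat\mu|$-Lipschitz on $[-\nu_+,\nu_+]$. It vanishes at the endpoints by (3), and its integral is $\mathcal E_s-\mathcal E_t$. Its maximum $d$ therefore satisfies $d^2\le2|\hat\mu|(\mathcal E_s-\mathcal E_t)$. Put $d'=\nu_+d/(2\kappa_s)$. It suffices to bound $|u_t-u_s|$ by a multiple of $d'$.

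For regular $r\in[s,t]$ and $0\le c\le\nu_+$ let
$$U_r(c)=\hat\mu(v\wedge c-|\dot X_r|\wedge c)=\int_{C_r}(v\wedge c-|u_r|\wedge c)\,d\hat\mu.$$
Since $|y|\wedge c=|y|+c-\frac12(|y-c|+|y+c|)$, this quantity varies by at most $d$ as $r$ varies. It vanishes if $c\le|u_r|$. If $c>|u_r|$, then (6) gives
$$U_r(c)=\int_{C_r}\min\{v-|u_r|,\,c-|u_r|\}\,d\hat\mu\ge\frac{2\kappa_s}{\nu_+}(c-|u_r|).$$
Taking for $c$ the value of $|u|$ at another regular time, we find that $|u|$ varies by at most $d'$ on $[s,t]$. This settles the case $u_su_t\ge0$.

Suppose that $u_su_t<0$. We may assume $d'|\hat\mu|\le\kappa_s$, since otherwise the bound $|u|\le\nu_+$ suffices. The bids of $A=\{z\in C_s:v\ge|u_s|+d'\}$ stay on the max-price during $[s,t]$. By (6), $\hat\mu(A)\ge\kappa_s/\nu_+$.

For small $\eta$, the difference $q_{r+\eta}-q_r$ has opposite signs at $r=s$ and $r=t-\eta$, so it vanishes at some intermediate $r$. The set $A$ does not contribute to $I_r^\eta(0)$. Therefore
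$$I_t^\eta(0)\le I_r^\eta(0)\le I_s(0)-\hat\mu(A)(|u_s|-d').$$
Letting $\eta\to0$ gives $|u_s|\le3d'$, and hence $|u_t-u_s|\le7d'$. ∎

**Lemma 2.5 (Continuity).** *Let $\mu$ be a probability satisfying (Q), and let $(q',X')$ be the solution for $\mu'=f\mu$ with the same demand. As $\eta=\|f-1\|_\infty\to0$, for every $T$ we have $q'\to q$ and $X'\to X$ uniformly on $[0,T]$, and $\alpha'\to\alpha$ in $L^2([0,T]\times\mathcal Z,dt\,d\mu)$. Moreover $\liminf\kappa'_t\ge\kappa_{t/2}$ for $t>0$.*

*Proof.* Lemma 2.1 with $\rho=\mu'$ gives
$$\hat\mu'(|X_t'-X_t|)\le2t\eta,\qquad(\kappa_t-\eta)|q'_t-q_t|\le2\nu_+t\eta.\tag{10}$$
The prices are equi-Lipschitz, so $q'\to q$ uniformly, and $X'\to X$ uniformly by (2). Thus $\dot X'\to\dot X$ weakly in $L^2(dt\,d\hat\mu)$. The norms converge by (7), so the convergence is strong. By (6), $\kappa'\to\kappa$ in $L^1[0,T]$. Average over $[t/2,t]$ and use monotonicity. ∎

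## 3 Perturbations of the initial measure

In this section $\mu$ is a probability satisfying (Q). For $\phi\in C(\mathcal Z)$ and small $\lambda>0$, let $(q^\lambda,X^\lambda)$ be the solution for $\mu^\lambda=(1+\lambda\phi)\mu$ with demand $p$. Put
$$h^\lambda=\frac{q^\lambda-q}\lambda,\qquad Y^\lambda=\frac{X^\lambda-X}\lambda.$$

**Theorem 3.1 (Directional derivatives).** *For every $t>0$, as $\lambda\downarrow0$, $h_t^\lambda$ converges to a limit $h_t$, and $Y_t^\lambda$ converges in $L^1(\mu)$ to a limit $Y_t$. The map $t\mapsto(h_t,Y_t)$ has one-sided limits at every $t>0$. On an open interval where $q$ is affine and $\mathcal E$ has no jumps, $h^\lambda\to h$ locally uniformly.*

In general the derivative can jump. A collision at positive relative speed changes it in a time of order $\lambda$, while a tangential collision acts on a longer time scale. We first introduce a notion of convergence that resolves both scales.

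### 3.1 A single bid

Let $J=[s,s']\subset(0,\infty)$ be an interval on which $u\ge-\nu_-/2$ a.e. A bid starting from $x$ at time $s$ descends as long as it is above the price, and afterwards stays at or below it. Explicitly,
$$X_t=vt+\min\Big\{x-vs,\ \min_{s\le r\le t}\big[\max\{q_r,\ x-v(r-s)\}-vr\big]\Big\}.\tag{11}$$
If $x\le q_s$, the maximum can be replaced by $q_r$.

Fix $R>0$, and put $s^\lambda=s+R\lambda$ and $J^\lambda=[s^\lambda,s'-R\lambda]$. For $t\in J$ let
$$\pi_t(r)=q_r-q_t-u_{t\pm}(r-t),$$
where the sign is that of $r-t$. Define a local clock $\theta_t$ near $t$ as follows.

- For $r\ge t$, put $\theta_t(r)=-\min_{[t,r]}\pi_t$.
- For $r<t$, put $\theta_t(r)=-\min_{[r_0,r]}\pi_t$ if $\pi_t>0$ on some interval $[r_0,t)$, and $\theta_t(r)=0$ otherwise.

Near $t$ this does not depend on $r_0$. The function $\theta_t$ is nondecreasing and vanishes at $t$. Its Lipschitz constant on $[t-\eta,t+\eta]$ tends to zero with $\eta$.

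A sequence $(\lambda_k,t_k)$ with $\lambda_k\to0$ and $t_k\in J^{\lambda_k}$ has *type* $(t,\tau,\vartheta)$ if
$$t_k\to t,\qquad\frac{t_k-t}{\lambda_k}\to\tau,\qquad\frac{\theta_t(t_k)}{\lambda_k}\to\vartheta,\qquad\tau,\vartheta\in[-\infty,\infty].$$
Every sequence has a subsequence with a type. We need two further facts.

**(T1)** If $(\lambda_k,r_k)$ and $(\lambda_k,t_k)$ have different types, the types determine the eventual order of $r_k$ and $t_k$. If the types differ only in $\vartheta$, then $|t_k-r_k|/\lambda_k\to\infty$. Both statements follow from the properties of $\theta_t$.

**(T2)** A type that occurs for one sequence $\lambda_k\to0$ occurs for all of them. For finite $\tau$ take $t+\tau\lambda_k$. For $\tau=\pm\infty$ and $\vartheta=0$ take $t\pm R_k\lambda_k$, with $R_k\to\infty$ slowly. For $\vartheta\ne0$ the clock does not vanish on the relevant side of $t$, and the intermediate value theorem applies.

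Let $\mathcal B$ be the Banach space of bounded families $f=(f^\lambda)_{0<\lambda\le\lambda_0}$, with $f^\lambda\in C(J^\lambda)$ and $\lambda_0$ small, under the supremum norm in both variables. Call $f$ *tame* if $f^{\lambda_k}(t_k)$ converges along every sequence with a type. By interlacing sequences, the limit then depends only on the type. Tame families form a closed subspace of $\mathcal B$. By dominated convergence, an integral of uniformly bounded tame families is tame.

**Lemma 3.2.** *Let $X$ follow $q$ on $J$. Then $X$ has one-sided derivatives on $J$. Suppose that $(x^\lambda-X_{s^\lambda})/\lambda$ is bounded and converges. Let $P^\lambda[Q]$ be the right side of (11), with $(s,x,q)$ replaced by $(s^\lambda,x^\lambda,Q)$. If $f$ is tame, then so is*
$$Df=\Big(\lambda^{-1}\big(P^\lambda[q+\lambda f^\lambda]-X\big)\Big)_\lambda.$$
*If $X_s\le q_s$, the same holds with the maximum in $P^\lambda$ replaced by $Q_r$.*

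*Proof.* Put $L(r)=X_s-v(r-s)$, $F(r)=\max\{q_r,L(r)\}-vr$ and $m(t)=\min_{[s,t]}F$. Since $q-L$ has slope at least $\nu_-/2$, the derivative of $F$ has one-sided limits. On a side of $t$ where this limit is zero, $F-F(t)=\pi_t$ near $t$. On each side of $t$, close to $t$, one of the following holds:

- (i) $m$ is constant;
- (ii) $m=F$, and the one-sided derivative of $F$ at $t$ is negative;
- (iii) $F(t)=m(t)$, $F-F(t)=\pi_t$ and $m-m(t)=-\theta_t$.

Indeed, (i) holds if $F(t)>m(t)$. It holds on the right if the right derivative is positive, and on the left if the value $m(t)$ is attained before $t$. In the remaining cases the derivative is negative or zero, which gives (ii) or (iii).

It follows that $m$ and $X$ have one-sided derivatives. It also follows that $(m(t_k)-m(t))/\lambda_k$ has a limit in $[-\infty,\infty]$ along any sequence with a type, and that this limit depends only on the type.

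Suppose that $f_1,f_2$ are tame, and that $(F_1-F_2)(t_k)/\lambda_k$ has a limit in $[-\infty,\infty]$ along every sequence with a type. Then
$$\lambda^{-1}\big[\max\{F_1+\lambda f_1,F_2+\lambda f_2\}-\max\{F_1,F_2\}\big]$$
is tame, and likewise for the minimum. Since $(x^\lambda-X_s)/\lambda$ converges, this handles the maximum and the outer minimum in (11). It remains to show, for tame $f$, that the bounded family
$$n^\lambda(t)=\min_{s^\lambda\le r\le t}\Big[f^\lambda(r)+\frac{F(r)-m(r)}\lambda+\frac{m(r)-m(t)}\lambda\Big]$$
is tame. We examine the two fractions separately.

*The first fraction.* For each type there is $d\in[0,\infty]$ with the following property. Every sequence $(\lambda_k,r_k)$ of that type satisfies $\liminf(F-m)(r_k)/\lambda_k\ge d$, and there are $\tilde r_k\le r_k$ of the same type with
$$(F-m)(\tilde r_k)/\lambda_k\to d,\qquad m(\tilde r_k)-m(r_k)=o(\lambda_k).$$

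Let the type be $(r,\tau,\vartheta)$. Suppose that $F(r)>m(r)$, or $\tau$ is finite, or the derivative of $F$ on the side of $\tau$ is nonzero. Then $(F-m)(r_k)/\lambda_k$ has a limit determined by the type, and we take $\tilde r_k=r_k$. Otherwise, on that side,
$$F-m=(\pi_r+\theta_r)+(m(r)-m-\theta_r).$$
The first bracket is nonnegative. When $\theta_r$ was set to zero on the left, this is because $F\ge m(r)=F(r)$ there. The second bracket, divided by $\lambda_k$, tends to $d=-\vartheta$ in case (i) and to $d=0$ in case (iii).

If $(\tau,\vartheta)=(+\infty,0)$, take $\tilde r_k=r+R_k\lambda_k$ with $R_k\to\infty$ slowly. Otherwise take the last zero of $\pi_r+\theta_r$ not exceeding $r_k$. This leaves the value of $\theta_r$ unchanged. It also preserves the type: on the right because $\vartheta>0$, and on the left because these zeros accumulate at $r$.

*The second fraction.* If $r_k\le t_k$ have different types, then $(m(r_k)-m(t_k))/\lambda_k$ has a limit determined by the two types.

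Let $r,t$ be the limiting times. The limit is infinite if $m(r)>m(t)$. Otherwise it is the difference of the limits of $(m(r_k)-m(r))/\lambda_k$ and $(m(t_k)-m(t))/\lambda_k$, unless these are infinite with the same sign. In that event $r=t$, since $m$ is constant on $[r,t]$, and the two values of $\tau$ are equal and infinite. Case (iii) would make the types equal. So case (ii) holds, and the limit is infinite by (T1).

*Conclusion.* Let $(\lambda_k,t_k)$ and $(\lambda'_k,t'_k)$ have the same type. Pass to a subsequence of the first which attains $\liminf n^{\lambda_k}(t_k)$, and along which minimizers $r_k$ have a type.

If this is the type of $t_k$, put $r'_k=\tilde t'_k$. Otherwise, use (T2) to choose a sequence $r''_k$ of the type of $r_k$ along $\lambda'_k$, and put $r'_k=\tilde r''_k$. In both cases $r'_k\le t'_k$ eventually, by (T1). Using $r'_k$ as a competitor, the two preceding statements give
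$$\limsup n^{\lambda'_k}(t'_k)\le\liminf n^{\lambda_k}(t_k).$$
Hence $n$ is tame. ∎

### 3.2 The interacting system

*Proof of Theorem 3.1.* Fix $T>0$.

**Step I. Delaying the perturbation.** Let $\delta>0$. Follow the unperturbed solution until time $\delta$, and then run the auction for $\mu^\lambda$ from $X_\delta$. For small $\lambda$ the resulting price is continuous, because $\kappa_\delta>0$.

By (8) with $\rho=\mu^\lambda$, the resulting bids are within $2\lambda\delta\|\phi\|_\infty$ of $X^\lambda$ in $L^1(\hat\mu^\lambda)$ at all times. By Lemmas 2.1(b) and 2.5, for $t\ge t_0>\delta$ and small $\lambda$ the two prices differ by at most $C\lambda\delta/\kappa_{t_0/2}$. It therefore suffices to prove the theorem for the delayed perturbation and then let $\delta\to0$.

We keep the notation $q^\lambda,X^\lambda,h^\lambda,Y^\lambda$ for the delayed perturbation, and let constants depend on $\delta$. Proposition 2.3 gives $\kappa^\lambda_t\ge\kappa_\delta/2$ for $t\ge\delta$ and small $\lambda$. As in (10), and by (2), we have $|h^\lambda|,|Y^\lambda|\le C_0$ on $[0,T]$. Condition (3) gives
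$$\hat\mu(Y_t^\lambda)=G^\lambda_t:=-2\int_\delta^t\mu(\phi\alpha_r^\lambda)\,dr.\tag{12}$$
Since $X^\lambda\to X$ uniformly, $G^\lambda$ converges uniformly to a continuous function.

By (7), the integral of $\mathcal E^\lambda-\mathcal E$ over any subinterval of $[\delta,T]$ is $O(\lambda)$. Both energies are monotone. Hence, a.e. on $[s+R\lambda/2,\,s'-R\lambda/2]$,
$$\mathcal E_{s'-}-C/R\le\mathcal E^\lambda\le\mathcal E_{s+}+C/R.$$
Apply (9) to both solutions, and note that the mean of $u^\lambda$ on this interval tends to the mean of $u$ on $[s,s']$. For $a=u_{s+}$ or $a=u_{s'-}$ we obtain
$$\limsup_{\lambda\to0}\ \operatorname*{ess\,sup}_{[s+R\lambda/2,\ s'-R\lambda/2]}|u^\lambda-a|\le C\big(\mathcal E_{s+}-\mathcal E_{s'-}+1/R\big)^{1/2}.\tag{13}$$

**Step II. A partition of time.** Fix $t\in[\delta,T]$ and a side of $t$, and let $a=u_{t\pm}$ accordingly. For each bidder and all small $\eta>0$, one of the following holds for all $r$ on that side with $|r-t|\le\eta$:

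- (A) $v\ge|a|+\eta$ and $X_r=q_r$;
- (K) $v=|a|$ and $a(q_r-X_r)\ge0$;
- (S) $|X_r-q_r|\ge\eta|r-t|$.

To see this, assume $a\ge0$. Here and in Step III, the other case is the mirror image. If $X_t\ne q_t$ or $v<a$, then (S) holds. Otherwise, near $t$, a bid at or below the price remains so, and if $v>a$ a bid on the price remains on it. This gives (A) or (K), unless the bid arrives at time $t$ along a line of slope different from $a$, which gives (S).

Choose $\eta<\nu_-$ so small that $\eta|\hat\mu|\le\kappa_\delta$, and that the set $B$ of bidders satisfying none of the alternatives has $\nu_+\hat\mu(B)\le\kappa_\delta/6$. Split the other bidders into sets $A,K,S$ according to the alternatives.

Call an interval with endpoint $t$, on the chosen side, *good* if its length is at most $\eta$, if $|u-a|\le\eta/2$ on it, and if the right side of (13) is less than $\eta/2$ for large $R$. All sufficiently short such intervals are good. By compactness, $[\delta,T]$ has a partition into finitely many good intervals. Fix $R$ large enough for all of them, with $R\ge8C_0/\eta$ for each.

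Let $J=[s,s']$ be one of these intervals, and put $M=\hat\mu(A)$. At a regular interior time, (6) gives $2\kappa_\delta\le\nu_+M+\eta|\hat\mu|/2+\nu_+\hat\mu(B)$. Thus
$$M\ge\kappa_\delta/\nu_+\ge6\hat\mu(B).$$
For small $\lambda$, the following statements hold throughout $J^\lambda$:

- $Y^\lambda=h^\lambda$ on $A$;
- $X^\lambda\le q^\lambda$ on $K$;
- $Y^\lambda$ is constant in time on $S$.

For the first two, any discrepancy at time $s+R\lambda/2$ is at most $2C_0\lambda$. By (13) it closes at speed at least $\eta/2$ and does not reopen. For the third, $|X-q|\ge\eta R\lambda>2C_0\lambda$ on $J^\lambda$, so the perturbed and unperturbed bids have the same velocity.

**Step III. Crossing a good interval.** Suppose that $Y^\lambda_{s^\lambda}(z)$ converges for every $z$. We show that $h=(h^\lambda)$ and every $(Y^\lambda(z))$ are tame on $J$.

Let $D_z$ be the operator of Lemma 3.2 with $x^\lambda=X^\lambda_{s^\lambda}(z)$, using the version without the maximum when $z\in K$. It is $1$-Lipschitz on $\mathcal B$ and preserves tameness. Since $u^\lambda\ge-\nu_-/2$ on $J^\lambda$, we have $D_zh=(Y^\lambda(z))$. For $\omega\in[0,1]$ define
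$$N_\omega f=Mf+\omega\int_{K\cup B}D_zf\,d\hat\mu.$$
By (12) and Step II, $N_1h=G^\lambda-\int_SY^\lambda_{s^\lambda}\,d\hat\mu$, which is tame. We claim that
$$M\|f-f'\|\le6\|N_\omega f-N_\omega f'\|,\qquad f,f'\in\mathcal B.\tag{14}$$

First omit the integral over $B$, and fix $\lambda$. Put $Q_t=q_t+\lambda f^\lambda(t)-at$, and denote running minima from $s^\lambda$ by an underline. All bidders of $K$ have velocity $a$. Hence, up to a function independent of $f$, the function $\lambda N_\omega f$ equals
$$W=MQ+\Gamma(\underline Q),\qquad\Gamma(y)=\omega\int_K\min\{x^\lambda-as^\lambda,\,y\}\,d\hat\mu.$$
Since $\Gamma$ is nondecreasing,
$$\underline W=M\underline Q+\Gamma(\underline Q),\qquad W-\underline W=M(Q-\underline Q).$$
The first identity gives $M\|\underline Q-\underline Q'\|\le\|W-W'\|$. The second then gives $M\|Q-Q'\|\le3\|W-W'\|$. Restoring $B$, we get
$$M\|f-f'\|\le3\|N_\omega f-N_\omega f'\|+3\hat\mu(B)\|f-f'\|,$$
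which proves (14).

The map $N_0$ is a bijection of the space of tame families. Suppose that $N_\omega$ is one, and that $|\omega'-\omega|\le M/(12|\hat\mu|)$. For tame $G$, the map $f\mapsto N_\omega^{-1}(G-N_{\omega'}f+N_\omega f)$ is a contraction of that space, by (14). So $N_{\omega'}$ is a bijection of it too. After finitely many steps the same holds for $N_1$. Since $N_1$ is injective on all of $\mathcal B$, the family $h$ is tame. So is every $D_zh$.

**Step IV. Crossing a partition point.** Let $t<T$ be a partition point, and suppose that $Y^\lambda_{t-R\lambda}(z)$ converges for every $z$. For $\tau\in[-R,R]$ put
$$\bar q_\tau^\lambda=\frac{q^\lambda_{t+\lambda\tau}-q_t}\lambda,\qquad\bar X^\lambda_\tau=\frac{X^\lambda_{t+\lambda\tau}-q_t}\lambda.$$
When $t=\delta$, we use $\tau\in[0,R]$ instead and start from $Y^\lambda_\delta=0$. The paths $\bar X^\lambda$ follow $\bar q^\lambda$. For $z\in C_t$ their initial values are bounded and converge, because $X$ has one-sided derivatives.

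A bidder outside $C_t$ meets neither price in this window when $\lambda$ is small, so her $Y^\lambda$ is constant there. Let $\rho$ be the restriction of $\mu$ to $C_t$. Uniformly in the window, we then have $\rho(\alpha^\lambda)=w_t+o(1)$ a.e., and
$$\rho(\bar X^\lambda<\bar q^\lambda)\le w_t-\kappa_\delta/2+o(1),\qquad\rho(\bar X^\lambda\le\bar q^\lambda)\ge w_t+\kappa_\delta/2-o(1).$$
Apply Lemma 2.1 to two values of $\lambda$. Part (a) shows that $\bar X^\lambda_\tau$ is Cauchy in $L^1(\rho)$, uniformly in $\tau$. Part (b) shows that $\bar q^\lambda$ is uniformly Cauchy. By (2), $\bar X^\lambda(z)$ converges for every $z\in C_t$. Hence $h^\lambda_{t+\lambda\tau}$ and every $Y^\lambda_{t+\lambda\tau}(z)$ converge.

**Step V. Conclusion.** Alternating Steps IV and III shows that $h_t^\lambda$ and $Y^\lambda_t(z)$ converge for all $t\in[\delta,T)$ and all $z$. Dominated convergence gives convergence in $L^1(\mu)$.

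Let $r_k\downarrow t$. Choose $\lambda_k$ so small that $h^{\lambda_k}_{r_k}-h_{r_k}\to0$ and that $(\lambda_k,r_k)$ has type $(t,\infty,\infty)$, or type $(t,\infty,0)$ if $\theta_t$ vanishes on a right neighbourhood of $t$. Tameness shows that $h_{r_k}$ has a limit independent of the sequence. The same argument applies on the left, and to each $Y(z)$.

Finally, suppose that $q$ is affine near $t>\delta$ and that $\mathcal E_{t-}=\mathcal E_{t+}$. Apply (13) to short intervals around $t$, with large $R$. It gives $h^\lambda_{t+\lambda\tau}-h^\lambda_t\to0$ uniformly for bounded $\tau$, and hence also along some $\tau_\lambda\to\pm\infty$ with $\lambda\tau_\lambda\to0$. Since $\theta_t=0$, all types at $t$ give the limit $h_t$. Thus $h^{\lambda_k}_{t_k}\to h_t$ whenever $t_k\to t$ and $\lambda_k\to0$. This proves the last assertion. ∎

### 3.3 The response of the market

The perturbation $\phi$ acts only through the excess winning mass $g_\phi(t)=\mu(\phi\alpha_t)$. Fix $T$, and let $\mathcal D$ be the closure in $L^1[0,T]$ of $\{g_\phi:\phi\in C(\mathcal Z)\}$.

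**Corollary 3.3.** *For $0<t\le T$, the limits in Theorem 3.1 depend only on $g_\phi$. They extend to positively homogeneous maps $h_t[g]$ and $Y_t[g]$ on $\mathcal D$, with*
$$\hat\mu(|Y_t[g]-Y_t[g']|)\le2\int_0^t|g-g'|,\qquad|h_t[g]-h_t[g']|\le\frac{\nu_+}{\kappa_{t/2}}\int_0^t|g-g'|,\tag{15}$$
$$\hat\mu(Y_t[g])=-2\int_0^tg.\tag{16}$$

*Proof.* We have $\mu(\alpha^\lambda_t)=p-\lambda\mu(\phi\alpha^\lambda_t)$, and $\mu(\phi\alpha^\lambda)\to g_\phi$ in $L^1$ by Lemma 2.5. This gives (16) for $g_\phi$. To get (15), apply Lemma 2.1 with $\rho=\mu$ to the perturbations by $\phi$ and $\phi'$. By Lemma 2.5, part (b) holds with $c=2\kappa_{t/2}-o(1)$. Extend by continuity. ∎

## 4 Random initial condition

We now replace the initial measure by a sample. The comparison lemma will show that sampling acts like one of the perturbations of Section 3.

Let $\mu$ be a probability and $p\in(0,1)$. Put $\mu^\varepsilon=\varepsilon\sum_i\delta_{z_i}$, where the $z_i$ are either a Poisson process of intensity $\mu/\varepsilon$, or $1/\varepsilon$ independent points of law $\mu$. Let $(q^\varepsilon,X^\varepsilon)$ be the solution for $\mu^\varepsilon$ with demand $p$. On the event $|\mu^\varepsilon|\le p$, whose probability tends to zero, set $(q^\varepsilon,X^\varepsilon)=(q,X)$.

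The initial noise $\xi^\varepsilon=\varepsilon^{-1/2}(\mu^\varepsilon-\mu)$ satisfies $\mathbb E\,\xi^\varepsilon(f)^2\le\mu(f^2)$. Its limit $\xi$ is the centered Gaussian field with covariance $\mu(ff')$ for Poisson sampling, and $\mu(ff')-\mu(f)\mu(f')$ for independent sampling.

### 4.1 Law of large numbers

**Theorem 4.1 (LLN).** *For every probability $\mu$ on $\mathcal Z$,*
$$\mathbb E\sup_{t\le T}\mu^\varepsilon(|X_t^\varepsilon-X_t|)\le2\nu_+T\sqrt\varepsilon.$$

*Proof.* Use (8) with $\rho=\mu^\varepsilon$, and note that $\mu^\varepsilon(\alpha_r)-p=\sqrt\varepsilon\,\xi^\varepsilon(\alpha_r)$. ∎

### 4.2 Fluctuations

For $\varphi\in C^1(\mathbb R^2)$ define
$$\zeta_t^\varepsilon=\frac{q^\varepsilon_t-q_t}{\sqrt\varepsilon},\qquad\xi_t^\varepsilon(\varphi)=\frac{\mu^\varepsilon(\varphi(X^\varepsilon_t,v))-\mu(\varphi(X_t,v))}{\sqrt\varepsilon}.$$
From now on $g$ denotes the Gaussian process $g_t=\xi(\alpha_t)$.

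**Theorem 4.2 (Fluctuations).** *Assume (Q). Then $g\in\mathcal D$ almost surely. Jointly with $\xi^\varepsilon$, the finite-dimensional distributions of $\zeta^\varepsilon_t$ and $\xi^\varepsilon_t(\varphi)$, for $0<t\le T$, converge to those of*
$$\zeta_t=h_t[g],\qquad\xi_t(\varphi)=\xi\big(\varphi(X_t,v)\big)+\mu\big(\partial_x\varphi(X_t,v)\,Y_t[g]\big).$$
*On an open interval where $q$ is affine and $\mathcal E$ has no jumps, $\zeta^\varepsilon$ also converges in law for the locally uniform topology, jointly with these variables.*

*Proof.* Put $g^\varepsilon_t=\xi^\varepsilon(\alpha_t)$. By the central limit theorem in Hilbert space, $g^\varepsilon\to g$ in law in $L^2[0,T]$, jointly with finitely many $\xi^\varepsilon(f)$.

If $k\in L^2[0,T]$ is orthogonal to all $g_\phi$, then $\int k_t\alpha_t(z)\,dt=0$ for $\mu$-a.e. $z$. Applying this to a basis of the orthogonal complement shows that $\alpha_\cdot(z)\in\mathcal D$ for a.e. $z$. Hence $g^\varepsilon$ and $g$ lie in $\mathcal D$ almost surely.

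Fix $\phi$, and compare the sampled system with the deterministic perturbation of Section 3 at $\lambda=\sqrt\varepsilon$. We have
$$\lambda^{-1}\big(\mu^\varepsilon(\alpha_r^\lambda)-p\big)=\xi^\varepsilon(\alpha^\lambda_r)-\mu(\phi\alpha^\lambda_r).$$
By Lemma 2.5 and the variance bound, the right side differs from $g^\varepsilon-g_\phi$ by a term whose $L^1$ norm tends to zero in mean. Thus (8) gives
$$\sup_{t\le T}\lambda^{-1}\mu^\varepsilon(|X_t^\varepsilon-X_t^\lambda|)\le2\nu_+\|g^\varepsilon-g_\phi\|_1+o_{\mathbb P}(1).\tag{17}$$

Fix $t_0>0$ and a grid of mesh $\varepsilon^{3/4}$ in $[t_0,T]$. By Lemma 2.5, Proposition 2.3 and Chebyshev's inequality, at each grid time the bounds
$$\mu^\varepsilon(X_t^\lambda<q^\lambda_t)\le p-\tfrac12\kappa_{t_0/2},\qquad\mu^\varepsilon(X_t^\lambda\le q^\lambda_t)\ge p+\tfrac12\kappa_{t_0/2}$$
fail with probability $O(\varepsilon)$. So they hold at all grid times with probability tending to one. Use Lemma 2.1(b) at these times, and the Lipschitz bound on the prices between them. This gives
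$$\sup_{t_0\le t\le T}|\zeta_t^\varepsilon-h^\lambda_t|\le C\|g^\varepsilon-g_\phi\|_1+o_{\mathbb P}(1),\tag{18}$$
with $C$ independent of $\phi$.

For the field, omit the argument $v$ and write
$$\xi^\varepsilon_t(\varphi)=\lambda^{-1}\mu^\varepsilon\big(\varphi(X_t^\varepsilon)-\varphi(X^\lambda_t)\big)+\xi^\varepsilon\big(\varphi(X^\lambda_t)\big)+\lambda^{-1}\mu\big(\varphi(X_t^\lambda)-\varphi(X_t)\big).$$
The first term is controlled by (17). The second is $\xi^\varepsilon(\varphi(X_t))+o_{\mathbb P}(1)$. The third tends to $\mu(\partial_x\varphi(X_t)Y_t[g_\phi])$ by Theorem 3.1.

Together with (15) and (18), this shows that both
$$\zeta_t^\varepsilon-h_t[g^\varepsilon]\qquad\text{and}\qquad\xi^\varepsilon_t(\varphi)-\xi^\varepsilon(\varphi(X_t))-\mu\big(\partial_x\varphi(X_t)Y_t[g^\varepsilon]\big)$$
are bounded in absolute value by $C\|g^\varepsilon-g_\phi\|_1+o_{\mathbb P}(1)$, for every $\phi$.

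By tightness, for each $\eta>0$ there are finitely many $\phi_i$ such that, for small $\varepsilon$, $\min_i\|g^\varepsilon-g_{\phi_i}\|_1\le\eta$ with probability at least $1-\eta$. Hence both differences tend to zero in probability. The continuous mapping theorem concludes the proof. Where $h^\lambda$ converges locally uniformly for every $\phi$, the argument for $\zeta^\varepsilon$ is locally uniform in $t$. ∎

**Remark 4.3 (Discrete rounds).** For independent sampling with $p/\varepsilon\in\mathbb N$, the same limits hold for the discrete auction with steps $\pm\gamma v$ and rounds of duration $\gamma=o(\varepsilon)$, started from the same bids. Let $X^\gamma$ be its linear interpolation, and $X^{\rm old}$ its value at the start of the current round. By (1) and (3), $\mu^\varepsilon((X^{\rm old}-X^\varepsilon)(\alpha^\gamma-\alpha^\varepsilon))\le0$. Therefore $\frac d{dt}\hat\mu^\varepsilon((X^\gamma-X^\varepsilon)^2)\le4\nu_+\gamma$. So (17) holds with $X^\gamma$ in place of $X^\varepsilon$, and the rest of the proof is unchanged.

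### 4.3 Gaussian fluctuations

We use the following theorem of Phelps [12]. A locally Lipschitz real function on an open subset of a separable Banach space is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure.

Let $\mu_0$ be a probability on $\mathcal Z$ whose bid marginal has an interval as support. For $V\in C(\mathcal Z)$ put $\mu_V=e^V\mu_0/\mu_0(e^V)$. This measure satisfies (Q) for every $p\in(0,1)$.

**Theorem 4.4 (Gaussian fluctuations).** *Fix any nondegenerate Gaussian measure on $C(\mathcal Z)$. For almost every $V$ and Lebesgue-almost every $p$, the following holds for $\mu=\mu_V$. Outside a countable set of times, the limit $(\xi,\zeta_t,\xi_t)$ of Theorem 4.2 is a centered Gaussian family. At these times $\zeta_t=\xi(\psi_t)$, where $\psi_t\in L^\infty(\mu)$ is determined by*
$$\mu(\phi\psi_t)=\frac d{d\lambda}\Big|_{0+}q_t^\lambda,\qquad\phi\in C(\mathcal Z).$$
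*In particular, $\operatorname{Cov}(\zeta_s,\zeta_t)=\mu(\psi_s\psi_t)$ for Poisson sampling.*

*Proof.* Multiplying the measure and the demand by the same constant does not change the solution. A change of $(V,p)$ is therefore a change of density at fixed demand. By Lemma 2.5, for fixed $t>0$ the mass $\kappa_t$ is locally bounded away from zero as a function of $(V,p)$. By (10), $q_t$ and $\mu_0(fX_t)$, for $f\in C(\mathcal Z)$, are locally Lipschitz in $(V,p)$.

Apply Phelps' theorem on $C(\mathcal Z)\times(0,1)$. For almost every $(V,p)$, these functions are Gâteaux differentiable for all rational $t>0$ and all $f$ in a countable dense set.

The perturbation by $\phi$ corresponds to the curve $\big(V+\log(1+\lambda\phi),\ p/(1+\lambda\mu(\phi))\big)$. Its tangent $(\phi,-p\mu(\phi))$ is linear in $\phi$. Since the functions are locally Lipschitz, $h_t[g_\phi]$ and $Y_t[g_\phi]$ are linear in $\phi$ for rational $t$.

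By Theorem 3.1, each $\phi$ gives at most countably many discontinuities in $t$. Discard these times for all $\phi$ in a countable dense $\mathbb Q$-subspace of $C(\mathcal Z)$. At the remaining times, continuity in $t$ and (15) show that $h_t$ and $Y_t$ are bounded linear maps on $\mathcal D$. The limit is then centered Gaussian.

By the Hahn–Banach theorem, $h_t[g]=\int_0^Tk_t(r)g_r\,dr$ for some bounded $k_t$. Take $\psi_t=\int_0^Tk_t(r)\alpha_r\,dr$. ∎

## 5 Colliding Chentsov fields

In this section the sampling is Poisson. We consider the field $H^\varepsilon(x,t)=\mu^\varepsilon(X^\varepsilon_t\le x)$ and its fluctuation
$$\chi^\varepsilon(x,t)=\varepsilon^{-1/2}\big(H^\varepsilon(x,t)-\mu(X_t\le x)\big).$$
The conjecture of [4, Section 6.5.2] says that, away from collisions, $\chi^\varepsilon$ has a centered Gaussian limit with covariance $\mu(X_s\le x,\,X_t\le y)$. We read the excluded set as the graph of the max-price. The conjectured law is that of $\xi(\mathbf 1\{X_t\le x\})$.

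### 5.1 A slow max-price

**Proposition 5.1.** *Assume (Q), and suppose that $|u_t|\le\nu_-$ a.e. on $[0,T]$. Then, at points with $t\le T$ and $x\ne q_t$, the finite-dimensional distributions of $\chi^\varepsilon(x,t)$ converge to those of $\xi(\mathbf 1\{X_t\le x\})$.*

*Proof.* Let $x<q_t$. By Theorem 4.2 and the Lipschitz bound, $\sup_{[0,T]}|q^\varepsilon-q|<q_t-x$ with probability tending to one. On this event, consider a bid that is below $q^\varepsilon_t$ at time $t$ and last touched the price at time $s$. It is at
$$q^\varepsilon_s+v(t-s)>q_s+\nu_-(t-s)-(q_t-x)\ge x.$$
So the bids at or below $x$ have never met the price, and $\{X^\varepsilon_t\le x\}=\{b+vt\le x\}=\{X_t\le x\}$. Thus $\chi^\varepsilon(x,t)=\xi^\varepsilon(\mathbf 1\{X_t\le x\})$. The case $x>q_t$ is symmetric. ∎

### 5.2 Two velocities

Let $\nu>1$. Under $\mu$, let $b$ be uniform on $[0,1]$, with $v=\nu$ for $b<p$ and $v=1$ for $b\ge p$.

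Suppose that the bids follow $q_t=p+ut$, with $0<u<\nu$. Fast bids meet the price at rate $\nu-u$, and their winning rate falls by $(1-u/\nu)/2$. Slow bids meet it at rate $1+u$, and their winning rate rises by $(1+u\wedge1)/2$. Hence (3) holds when
$$(\nu-u)^2=\nu(1+u)(1+u\wedge1).$$
This equation has a unique root $u\in(0,\nu)$, and
$$u<1,\quad u=1,\quad u>1\qquad\text{according as}\qquad\nu<\nu_c,\quad\nu=\nu_c,\quad\nu>\nu_c,\qquad\nu_c=3+2\sqrt2.$$
It gives the solution up to the time $T=\min\{p/(\nu-u),\,(1-p)/(1+u)\}$. Until then the max-price stays inside $(0,1)$, the energy $\mathcal E_t$ is affine, and $\kappa_t$ is a positive multiple of $t$. The process $g$ is a linear combination of Brownian paths, so we take it continuous. Put $c=1-u/\nu$.

**Theorem 5.2 (Transition at $3+2\sqrt2$).** *Let $0<t<T$.*

*(a) If $\nu<\nu_c$, then $\displaystyle\zeta_t=-\frac2{(c+1+u)t}\int_0^tg_s\,ds$.*

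*(b) If $\nu=\nu_c$, then*
$$ct\,\zeta_t+2\int_0^t\min_{[s,t]}\zeta\,ds=-2\int_0^tg_s\,ds.\tag{19}$$
*The variable $\zeta_t$ has positive mean and is not Gaussian.*

*(c) If $\nu>\nu_c$, then*
$$\zeta_t=-\frac2c\,t^{-1-2/c}\int_0^ts^{2/c}g_s\,ds.\tag{20}$$
*For $p+t<x<p+ut$, with $s=(x-p-t)/(u-1)$, the variable $\chi^\varepsilon(x,t)$ converges in law to*
$$\xi(\mathbf 1\{X_t\le x\})-\frac2{u-1}\,\zeta_s.$$
*This limit has variance strictly larger than $\mu(X_t\le x)$. The conjecture of [4] is therefore false.*

*Proof.* By Theorem 3.1, $h^\lambda\to h$ locally uniformly on $(0,T)$. A bid that first meets $q$ after time $t$ has $Y_t=0$. If it first meets $q$ at a time $s\in(0,t)$, then
$$Y_t=\begin{cases}h_t,&v>u,\\ \min_{[s,t]}h,&v=u=1,\\ 2h_s/(1+u),&v=1<u.\end{cases}\tag{21}$$

To prove this, note that for small $\lambda$ the bid meets neither price before time $s/2$. By (2), we may replace $h^\lambda$ on $[s/2,t]$ by a fixed smooth approximation of $h$. The perturbed price then has slope $u+O(\lambda)$. In the first case the bid stays on it. The second case follows from (11). In the third case the bid reverses its velocity at time $s-\lambda h_s/(1+u)+o(\lambda)$ and is then left behind.

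By (15), formula (21) extends to all inputs in $\mathcal D$. Now insert it in (16). The fast bids contribute $ct\,h_t$, and the slow bids arrive at rate $1+u$. This gives (a) and (19). For $\nu>\nu_c$ it gives
$$ct\,\zeta_t+2\int_0^t\zeta_s\,ds=-2\int_0^tg_s\,ds.$$
By (15), $|\zeta_t|\le C\sup|g|$, and (20) is the only bounded solution.

*The critical case.* Put $\bar\alpha_t=t^{-1}\int_0^t\alpha_s\,ds$. For continuous $f\in\mathcal D$ put
$$L_t[f]=-\frac2{(c+2)t}\int_0^tf.$$
Equation (19), with input $f$, gives $h_t[f]\ge L_t[f]$. If equality holds, then $h_s[f]\ge h_t[f]$ for all $s<t$, and (19) at time $s$ gives $L_s[f]\ge L_t[f]$.

Let $e=\bar\alpha_t/\|\bar\alpha_t\|_{L^2(\mu)}$ and $g_e(s)=\mu(e\alpha_s)$, an element of $\mathcal D$. Put $\sigma=-L_t[g_e]>0$. We show that equality fails for $f=g_e$.

Let $k=(1-1/\nu)/2$, so that $(\nu-1)k=2$. For a bid meeting the price at time $(1-y)t$, with $0<y<1$, the value of $\bar\alpha_t$ is $1-ky$ if the bid is fast and $y$ if it is slow. As $s\to0$, we have $\bar\alpha_s\to\mathbf 1\{b<p\}$, and so
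$$\mu(\bar\alpha_s\bar\alpha_t)-\mu(\bar\alpha_t^2)\longrightarrow(\nu-1)t\int_0^1ky(1-ky)\,dy-2t\int_0^1y^2\,dy=\frac t{3\nu}>0.$$
Thus $L_s[g_e]<L_t[g_e]$ for small $s$. Consequently $h_t[g_e]\ge-\sigma'$ for some $0<\sigma'<\sigma$.

Write $g=Zg_e+g^\perp$, where $Z=\xi(e)$ is standard normal and $g^\perp$ is an independent centered Gaussian element. Then $\zeta_t\ge L_t[g]=-\sigma Z$. By (15) and homogeneity, we also have
$$\zeta_t\ge-\sigma'Z-C\|g^\perp\|_1\quad\text{on }\{Z\ge0\}.$$
Hence $\zeta_t>-\sigma Z$ with positive probability, and $\mathbb E\zeta_t>0$.

Fix $\sigma''\in(\sigma',\sigma)$. If $\zeta_t\le-y<0$, then $Z\ge y/\sigma$, and either $Z\ge y/\sigma''$ or $C\|g^\perp\|_1\ge(1-\sigma'/\sigma'')y$. The norm of $g^\perp$ has a sub-Gaussian tail by Fernique's theorem. Independence now gives
$$\limsup_{y\to\infty}\frac{\log\mathbb P(\zeta_t\le-y)}{y^2}<-\frac1{2\sigma^2}\le\liminf_{y\to\infty}\frac{\log\mathbb P(\zeta_t\ge y)}{y^2}.$$
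The two tails decay at different rates, so $\zeta_t$ is not Gaussian.

*The field for $\nu>\nu_c$.* Fast bids never leave the max-price once they meet it. With probability tending to one, the fast bids at or below $x$ are therefore those with $b+\nu t\le x$, as in the unperturbed system.

Slow bids keep their order. Those at or below $x$ are the ones with $b\le\beta^\varepsilon$, for a random threshold $\beta^\varepsilon$. The unperturbed threshold is $\beta=p+(1+u)s$, and near it $\partial_bX_t=(u-1)/(u+1)$.

The proof of (21) also applies to $q^\varepsilon=q+\sqrt\varepsilon\,\zeta^\varepsilon$, by the locally uniform convergence in Theorem 4.2. For fixed $y$ it gives
$$X^\varepsilon_t(\beta+\sqrt\varepsilon\,y,\,1)=x+\sqrt\varepsilon\,\frac{(u-1)y+2\zeta^\varepsilon_s}{u+1}+o_{\mathbb P}(\sqrt\varepsilon).$$
By monotonicity in $y$,
$$\frac{\beta^\varepsilon-\beta}{\sqrt\varepsilon}=-\frac{2\zeta_s^\varepsilon}{u-1}+o_{\mathbb P}(1).$$
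The initial empirical process is asymptotically equicontinuous, and the bid density is one. Hence
$$\chi^\varepsilon(x,t)=\xi^\varepsilon(\mathbf 1\{X_t\le x\})-\frac2{u-1}\zeta^\varepsilon_s+o_{\mathbb P}(1),$$
which gives the stated limit.

Finally, (20) says that $-\zeta_s=\xi(\psi)$ for a nonzero function $\psi\ge0$. The variance of the limit is
$$\mu\Big(\big(\mathbf 1\{X_t\le x\}+\tfrac2{u-1}\psi\big)^2\Big)>\mu(X_t\le x).\qquad∎$$
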